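# WITH FEW REAL REGISTERS, FINDING OPTIMAL (s, S) POLICIES FROM TABULATED DATA IS MUCH HARDER THAN EVALUATING A SINGLE POLICY

Claude

*Autonomous unpublished manuscript*

Zheng and Federgruen (1991) find an optimal (s, S) policy with at most 2.4 times the work of evaluating one policy. Both counts include the tabulation of the renewal density. We determine what this ratio becomes once the density is available, as a function of working storage. An algorithm has $w\ge4$ real registers, uses exact arithmetic and comparisons, and is charged only for looking up values of the one-period cost function. Suppose that the Zheng–Federgruen search examines $k+1$ order-up-to levels. For Poisson demands with a rational mean, and for almost all demand distributions, the best worst-case ratio that a deterministic exact algorithm can achieve is $\Theta(\lceil k/w\rceil)$. The lower bound rests on no complexity assumption. A blocked version of their search attains it within a factor that is asymptotically at most two when $w$ and $k/w$ are large. For suitable demand distributions, lower bounds of the same order hold with convex costs and with linear holding and backlogging costs.

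---

An (s, S) policy replenishes an item up to the level $S$ whenever its inventory position is at or below $s$. Such a policy minimizes long-run average cost in the stationary single item model with backlogging and a fixed ordering cost (Iglehart 1963, Veinott 1966). The standard way to compute one is the algorithm of Zheng and Federgruen (1991). It examines $k+1$ order-up-to levels within a range of $n$ inventory positions, and it takes at most 2.4 times as many operations as the evaluation of the policy that spans this range. In this paper we show how far its search can be accelerated in exact arithmetic: at most in proportion to the working storage.

The factor 2.4 compares two totals, each of which contains about $n^2$ operations for tabulating the renewal density. That table depends only on the demand distribution. It can be reused when costs change, and it is sometimes known in closed form. Once it is available, an evaluation is one pass over $n$ values of the one-period cost function $G$, whereas the search makes about $k$ passes. We ask whether this gap belongs to the algorithm or to the problem.

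We prove that a deterministic exact algorithm with $w\ge4$ real registers needs $\Theta(n\lceil k/w\rceil)$ look-ups of $G$ in the worst case. This holds under a rank condition on the renewal density, which every Poisson distribution with a rational mean satisfies. The Zheng–Federgruen search can be run in four registers, so its order of complexity is the best possible in constant storage. A method that is faster by a factor $f$ needs $\Omega(f)$ registers. The lower bound applies even to verifying that a given policy is optimal, so a good starting policy does not help in the worst case. It makes no claim about approximate solutions or data of a fixed precision.

Earlier work on this model supplies algorithms. Veinott and Wagner (1965) and Archibald and Silver (1978) enumerate policies within bounds. Johnson (1968) and Federgruen and Zipkin (1984) use policy iteration, and Feng and Xiao (2000) refine the search of Zheng and Federgruen. We know of no published lower bound against which these methods can be measured. The hardness result of Halman et al. (2009) concerns a finite horizon model with nonstationary demands.

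Tradeoffs between time and storage are classical for problems with many outputs, such as convolution (Grigoriev 1976, Tompa 1980, Abrahamson 1991). Their proofs show that a short stretch of a computation can produce few outputs. Our problem has only two integers as output, so we count comparisons instead. By an argument of Rabin (1972), in the form given by Grigoriev (2008), certifying many inequalities requires many independent comparisons. We show that a short stretch can contain at most $w$ of them, however nonlinear they are.

Section 1 specifies the inventory model and the model of computation. Section 2 constructs the difficult instances and proves the lemmas on comparisons. Section 3 gives the blocked algorithm and the main theorem, and Section 4 contains numerical illustrations. Linear costs and discounting are treated in Section 5. The Appendix compares our argument with earlier ones.

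## 1. NOTATION AND PRELIMINARIES

One-period demands are i.i.d. nonnegative integers. Let

- $D$ = the demand in one period, with $p_j=\Pr\{D=j\}$ and $p_0<1$;
- $K$ = the fixed cost of an order, $K>0$;
- $G(y)$ = the expected one-period cost at the integer inventory position $y$.

We assume that $-G$ is unimodal and that $G(y)\to\infty$ as $|y|\to\infty$. The long-run average cost of a policy with $s<S$ is

$$c(s,S)=\frac{K+\sum_{y=s+1}^{S}m(S-y)G(y)}{M(S-s)},\tag{1}$$

where $m(j)=0$ for $j<0$ and

$$m(j)=\mathbf 1\{j=0\}+\sum_{l=0}^{j}p_l\,m(j-l),\qquad M(j)=\sum_{l=0}^{j-1}m(l).\tag{2}$$

Let $c^*$ be the optimal cost, let $y^*$ be a given minimum point of $G$, and put $\bar S^*=\max\{y:G(y)\le c^*\}$. The Zheng–Federgruen search is as follows.

*Step 0.* Set $S=y^*$. Lower $s$ from $y^*-1$ until $c(s,S)\le G(s)$, and call the resulting level $s_0$. Make $(s,S)$ the incumbent, with cost $c^0$.

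*Step 1.* Raise $S$ by one, and stop if $G(S)>c^0$. Otherwise, if $c(s,S)<c^0$, raise $s$ as long as $c(s,S)\le G(s+1)$, and then update the incumbent and $c^0$. Repeat Step 1.

We use three facts from their paper (Corollary 1, Lemmas 2 and 3, and Theorem 1a). The level $s_0$ is an optimal reorder level for $S=y^*$. Throughout Step 1 we have $s_0\le s<y^*$. The search stops at $S=\bar S^*+1$ with an optimal incumbent.

Put

$$n=\bar S^*-s_0,\qquad k=\bar S^*-y^*,\qquad a=n-k.$$

In their notation, $n=\Delta_1$ and $a=\Delta_2$. We translate the positions so that $s_0=0$. For fixed $K$ and a fixed demand distribution, $\mathcal G(n,k)$ denotes the class of cost functions with $s_0=0$, $y^*=a$ and $\bar S^*=n$.

### The Model of Computation

A *$w$-register program* is a finite tree that operates on $w$ real registers, initially zero. Each internal node does one of the following:

i. it *looks up* a specified value $G(y)$ and puts it in a register;

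ii. it puts in a register the sum, difference, product or quotient of two operands, each a register or a real constant;

iii. it *tests* a register and branches according to its sign ($-$, $0$ or $+$).

Each leaf names an output. No admissible input may cause a division by zero. An algorithm built from these operations unfolds into such a tree whenever its running time is bounded for given $n$.

Only look-ups are charged. The tree and its constants may depend in any way on $n$, $k$, $K$ and the demand distribution. The tables $m$ and $M$, all counters, and the outcomes of all earlier tests are therefore available at no cost in time or storage. A *randomized program* is a probability distribution over finitely many programs.

Let $T(n,k,w)$ be the least worst-case number of look-ups of a $w$-register program that finds an optimal policy for every $G\in\mathcal G(n,k)$. By (1), the benchmark cost $c(s_0,\bar S^*)$ can be evaluated with $n$ look-ups and two registers.

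Some condition on the demands is needed. For geometric demands $m(j)$ is constant for $j\ge1$, and a running sum carries out the whole search in $O(n)$ steps. For $1\le r<n$, define the $(r+1)\times n$ matrix

$$H_r=[\,m(S-y)\,],\qquad n-r\le S\le n,\quad 1\le y\le n.$$

We call the demand distribution *$n$-regular* if $p_0,\dots,p_n>0$ and, for each such $r$, any $r+1$ columns of $H_r$ are linearly independent. This property depends only on $p_0,\dots,p_n$.

## 2. PROPERTIES OF THE COST FUNCTION AND OF A PROGRAM'S TESTS

We first show that regularity is the usual case.

**Lemma 1.** *A Poisson distribution with a positive algebraic mean is $n$-regular for every $n$. Almost every choice of positive $p_0,\dots,p_n$ with sum at most one is $n$-regular.*

**Proof.** Let $\mu$ be the mean, $q=e^{-\mu}$ and $\kappa=q/(q-1)$. By (2),

$$(1-q)\sum_{j\ge0}m(j)z^j=\frac{1-q}{1-qe^{\mu z}}=\frac1{1+\kappa(e^{\mu z}-1)}=\sum_{j\ge0}\phi_j(\kappa)\mu^jz^j,$$

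where each $\phi_j$ is a polynomial with rational coefficients. Put $\phi_j=0$ for $j<0$. Up to nonzero row and column factors, the minor of $H_r$ on distinct columns $y_0,\dots,y_r$ equals $\det[\phi_{S-y_i}(\kappa)]$.

This determinant is a nonzero polynomial in $\kappa$. Indeed, at $\kappa=1$ the series is $e^{-\mu z}$, so the determinant is $\pm\det[1/(S-y_i)!]$, with $1/j!=0$ for $j<0$. Multiply column $i$ by $(n-y_i)!$ and write $z_i=n-y_i$. The entry in row $S$ becomes the falling factorial $z_i(z_i-1)\cdots(z_i-(n-S)+1)$. This is a monic polynomial in $z_i$ of degree $n-S$, and these degrees are $0,\dots,r$. Row operations thus give a Vandermonde determinant in the distinct numbers $z_i$, which is nonzero.

By Lindemann's theorem, $e^{-\mu}$ is transcendental for every nonzero algebraic $\mu$. So $\kappa$ is transcendental and is not a root of the polynomial. This proves the first claim. It also shows that each minor is a nonzero rational function of $p_0,\dots,p_n$, which proves the second. ∎

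The next lemma produces a cost function for which $k+1$ policies tie. For $x\in\mathbb R^n$, define

$$G_x(y)=\begin{cases}x_y,&1\le y\le n,\\ 4K\cdot\operatorname{dist}(y,[1,n]),&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Let $p_0,\dots,p_n>0$ and $1\le k\le n-2$. There are a point $x^0$ and an open neighborhood $U$ of it, which depend on the demands only through $p_0,\dots,p_n$, with the following properties.*

*a. For $G=G_{x^0}$, we have $c(0,a)=c(0,a+1)=\dots=c(0,n)$.*

*b. For $x\in U$, the optimal policies are exactly the cheapest among $(0,a),\dots,(0,n)$. This remains true if the values of $G_x$ outside $[1,n]$ are replaced by any values of at least $4K$.*

*c. For $x\in U$, we have $G_x\in\mathcal G(n,k)$. If $p_0<p_1<\dots<p_{n-1}$, then $G_x$ is convex.*

**Proof.** a. Put

$$F(y)=\frac Ka\min\{\max(y,0),a\},\qquad W(y)=F(y)-\sum_{j\ge0}p_jF(y-j),\qquad x^0_y=2K-W(y).$$

By (2), $\sum_{y=1}^Sm(S-y)W(y)=F(S)$. Hence at $x^0$,

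$$c(0,S)=2K+\frac{K-F(S)}{M(S)},\qquad 1\le S\le n.\tag{3}$$

This equals $2K$ for $S\ge a$ and exceeds $2K$ for $S<a$.

b. For $1\le y\le n$ we have $K\ge W(y)\ge F(y)(1-\sum_{j<y}p_j)>0$, so $K\le x_y^0<2K$. In view of (3), we can choose $U$ so that on $U$

$$\max_y x_y<c(0,S)<4K\quad(a\le S\le n),\qquad c(0,S)>c(0,n)\quad(1\le S<a).\tag{4}$$

Fix $x\in U$, let $\bar c=\min_{a\le S\le n}c(0,S)$, and put

$$\Phi(s,S)=\sum_{y=s+1}^Sm(S-y)\,[\bar c-G(y)].$$

Then $c(s,S)-\bar c=[K-\Phi(s,S)]/M(S-s)$. By (4), $\bar c-G(y)$ is positive on $[1,n]$ and negative elsewhere. Also $m(j)>0$ for all $j\ge0$, because $p_1>0$.

Consequently $\Phi(s,S)<0$ for $S\le0$. For $1\le S\le n$ and $s\ne0$, we have $\Phi(s,S)<\Phi(0,S)\le K$. For $S>n$, equation (2) and induction on $S$ give

$$(1-p_0)\Phi(s,S)=\bar c-G(S)+\sum_{j=1}^{S-s-1}p_j\Phi(s,S-j)<(1-p_0)K.$$

(This is the renewal argument behind Zheng and Federgruen's bound on the order-up-to level.) Together with (4), these inequalities show that every policy other than $(0,a),\dots,(0,n)$ costs more than $\bar c$.

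c. For $1\le y<n$,

$$W(y+1)-W(y)=\frac Ka\Big[\mathbf 1\{y<a\}-\sum_{y-a<j\le y}p_j\Big],\tag{5}$$

with $p_j=0$ for $j<0$. This is positive for $y<a$, negative for $y\ge a$, and less than $K$ in absolute value. So $G_{x^0}$ decreases strictly up to $a$ and increases strictly thereafter.

For $2\le y<n$, the second difference of $W$ at $y$ is

$$\frac Ka\,[\,p_{y-a}-p_y-\mathbf 1\{y=a\}\,],$$

which is negative if $p_0<\dots<p_{n-1}$. The increment $G_{x^0}(y+1)-G_{x^0}(y)$ equals $-4K$ for $y<0$ and $4K$ for $y>n$. It lies in $[-3K,-2K)$ for $y=0$, in $(-K,K)$ for $1\le y<n$, and in $(2K,3K]$ for $y=n$. Thus, when the probabilities increase, $G_{x^0}$ is convex, with positive second differences at $0,\dots,n+1$. Shrink $U$ so that these finitely many strict inequalities persist.

Finally, $\bar S^*=n$ by (4) and part b. The comparison of $\Phi(s,a)$ with $\Phi(0,a)$, made with $c(0,a)$ in place of $\bar c$, shows that $0$ is the only optimal reorder level for $S=a$. Hence $s_0=0$. ∎

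### Certifying Several Inequalities

Near $x^0$, deciding whether $(0,n)$ is optimal amounts to checking the signs of several affine functions. We study this task in general terms.

Let $u_1,\dots,u_r$ be affine functions on $\mathbb R^n$, $r<n$, whose gradients are linearly independent and span a space $L$. Let $U$ be an open set that contains a common zero of the $u_i$. In the *sign problem*, a program receives $x\in U$. It must accept if all $u_i(x)>0$ and reject if some $u_i(x)<0$. Each look-up returns an affine function of $x$. We assume that, for some integer $d\ge1$,

$$\text{the span of the gradients of any $d$ or fewer look-ups meets $L$ only at the origin.}\tag{6}$$

Fix finitely many $w$-register programs. At a node reached by some input in $U$, each register holds a rational function of $x$. By induction along the path, this function is defined at every input that reaches the node, and its value there is the register's content. A test of the zero function sends all inputs the same way, and we ignore such tests. Write each of the finitely many remaining tested functions as a quotient $g=P/Q$ of nonzero polynomials, with $Q=1$ if $g$ is a polynomial.

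Complete $u$ to a system of affine coordinates $(u,v)$. Expand each numerator and denominator as

$$P=\sum_\alpha P_\alpha(v)\,u^\alpha,\qquad u^\alpha=\prod_iu_i^{\alpha_i},$$

keeping only the nonzero polynomials $P_\alpha$. Choose $\bar v$ so that $(0,\bar v)\in U$ and none of these polynomials vanishes at $\bar v$. Choose positive integers $\omega_1,\dots,\omega_r$ so that the distinct exponents $\alpha$ that occur have distinct weights $\omega\cdot\alpha$. Successive powers of a large integer will do.

Let $\alpha(P)$ be the exponent of least weight in $P$, and put $\alpha(g)=\alpha(P)-\alpha(Q)\in\mathbb Z^r$. For $\sigma\in\{-1,1\}^r$ and $t>0$, let $x_\sigma(t)$ be the point with

$$u_i=\sigma_it^{\omega_i},\qquad v=\bar v.$$

We write $x_+(t)$ when all $\sigma_i=1$. These points lie in $U$ for small $t$.

**Lemma 3.** *Let $g$ be a tested function.*

*a. For all small $t$, the sign of $g(x_\sigma(t))$ is $\sigma^{\alpha(g)}$ times a nonzero sign that depends on neither $\sigma$ nor $t$.*

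*b. At $x_+(t)$, as $t\downarrow0$,*

$$\frac1g\frac{\partial g}{\partial u_i}=t^{-\omega_i}\,[\alpha_i(g)+o(1)],\qquad\frac1g\frac{\partial g}{\partial v_j}=O(1).$$

**Proof.** For $\alpha=\alpha(P)$ we have

$$P(x_\sigma(t))=P_\alpha(\bar v)\,\sigma^\alpha t^{\omega\cdot\alpha}[1+O(t)].$$

Applying this to $P$ and $Q$ proves part a. The operator $u_i\,\partial/\partial u_i$ multiplies each term of $P$ by its $i$th exponent, so $(u_i/P)\,\partial P/\partial u_i\to\alpha_i(P)$. The operator $\partial/\partial v_j$ creates no new exponents, so $\partial P/\partial v_j=O(t^{\omega\cdot\alpha})$. Subtracting the corresponding expressions for $Q$ proves part b. ∎

By Lemma 3a, each program follows a single path on $x_+(t)$ for all small $t$. We call it the *critical path*. The next lemma is the main step.

**Lemma 4.** *Suppose that the vectors $\alpha(g)$ of the tests on a critical path have rank $\rho\ge1$ over $\mathbb R$. Then the path contains more than $d\lceil\rho/w\rceil$ look-ups.*

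**Proof.** Mark $\rho$ tests whose vectors are linearly independent. Let the path contain $T$ look-ups. Then $T\ge1$, since otherwise all tested functions are constant. Cut the path into $\lceil T/d\rceil$ consecutive stretches, each with at most $d$ look-ups. We claim that a stretch contains at most $w$ marked tests.

Suppose that a stretch contains marked tests $g_0,\dots,g_w$. Let $z_1,\dots,z_w$ be the functions held in the registers at its start, and let $V$ be the span of the gradients of its look-ups. The space $V$ does not depend on $t$. Every quantity in the stretch is computed from the $z_i$, these look-ups and constants. By the chain rule, at $x_+(t)$,

$$\nabla g_l\in V+\operatorname{span}\{\nabla z_1,\dots,\nabla z_w\},\qquad l=0,\dots,w.$$

These $w+1$ gradients are therefore linearly dependent modulo $V$. So there is a unit vector $\lambda(t)\in\mathbb R^{w+1}$ such that

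$$\xi(t)=\sum_{l=0}^w\lambda_l(t)\,\frac{\nabla g_l}{g_l}(x_+(t))\in V.$$

Write $\xi(t)=\sum_i\eta_i(t)\nabla u_i+\sum_j\zeta_j(t)\nabla v_j$. Lemma 3b gives

$$\eta_i(t)=t^{-\omega_i}\Big[\sum_l\lambda_l(t)\alpha_i(g_l)+o(1)\Big],\qquad\zeta_j(t)=O(1).$$

Take a sequence $t\downarrow0$ along which $\lambda(t)$ converges to a unit vector $\bar\lambda$. The vectors $\alpha(g_l)$ are independent, so $\sum_l\bar\lambda_l\alpha_i(g_l)\ne0$ for some $i$. Hence $\|\eta(t)\|\to\infty$. Along a subsequence, $\eta(t)/\|\eta(t)\|$ converges to a unit vector $\bar\eta$, and

$$\frac{\xi(t)}{\|\eta(t)\|}\to\sum_i\bar\eta_i\nabla u_i.$$

The limit is a nonzero vector of $L$. It also lies in $V$, because $V$ is closed. This contradicts (6) and proves the claim.

At the start of the first stretch the registers are constant, so the same argument applies there with $0$ in place of $w$. That stretch contains no marked test. Therefore $\rho\le w(\lceil T/d\rceil-1)$, which gives $T>d\lceil\rho/w\rceil$. ∎

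**Corollary 1.** *Assume (6).*

*a. Given finitely many $w$-register programs that solve the sign problem, there is a nonempty open subset of $\{x\in U:\text{all }u_i(x)>0\}$ on which each makes more than $d\lceil r/w\rceil$ look-ups.*

*b. Suppose that a randomized $w$-register program solves the sign problem with probability at least $2/3$ on each input, and that it tests only polynomials in $x$ of degree at most $\delta$. Then on some input its expected number of look-ups is at least $dr/(3\delta w)$.*

**Proof.** a. Suppose that the vectors $\alpha(g)$ on a critical path, reduced modulo 2, do not span $\mathbb F_2^r$. Some nonzero $\beta\in\mathbb F_2^r$ is then orthogonal to all of them. Put $\sigma_i=(-1)^{\beta_i}$. By Lemma 3a, $x_\sigma(t)$ follows the same path as $x_+(t)$ for small $t$. But the first point must be rejected and the second accepted, a contradiction.

So some $r$ of these vectors have an odd determinant. Thus $\rho=r$, and Lemma 4 applies. No tested function vanishes at $x_+(t)$, so a neighborhood of this point follows the critical path in every one of the programs.

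b. Fix a small $t$. The point $x_+(t)$ is accepted with probability at least $2/3$. The point obtained by reversing only the sign of $u_i$ is accepted with probability at most $1/3$. With probability at least $1/3$ their paths separate, and then Lemma 3a shows that some test on the critical path has $\alpha_i(g)\neq0$.

The supports of the vectors $\alpha(g)$ on the critical path therefore cover at least $r/3$ indices in expectation. A basis chosen from these vectors covers the same indices, and each vector has at most $\delta$ nonzero entries. Hence $E\rho\ge r/(3\delta)$. By Lemma 4, the number of look-ups is always at least $d\rho/w$. ∎

## 3. A BLOCKED ALGORITHM AND THE COMPLEXITY OF THE PROBLEM

The matching algorithm makes exactly the decisions of the Zheng–Federgruen search. Only the way in which it obtains the costs is different.

Let $w\ge4$ and $B=w-3$. One register holds $c^0$, one holds the latest value looked up, and one is scratch space. The other $B$ are accumulators. Divide the levels above $y^*$ into consecutive blocks of $B$. When the current policy is $(s,S)$, each level $S'\ge S$ in the block of $S$ has an accumulator

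$$A(S')=K+\sum_{s<y\le S}m(S'-y)G(y).$$

In particular, $c(s,S)=A(S)/M(S-s)$.

**Algorithm**

*Step 0.* Carry out the original Step 0 with one accumulator, looking up $G(y^*),G(y^*-1),\dots,G(s_0)$ once each.

*Step 1.* Carry out the original Step 1, maintaining the accumulators as follows.

i. After raising $S$, look up $G(S)$ and make the stopping test. If $S$ opens a block, reset the accumulators to $K$. Add $m(S'-S)G(S)$ to each $A(S')$.

ii. If $S$ opens a block, make a *sweep*: for each $y$ with $s<y<S$, look up $G(y)$ and add $m(S'-y)G(y)$ to each $A(S')$.

iii. For each test on raising $s$, look up $G(s+1)$. If $s$ is to be raised, first subtract $m(S'-s-1)G(s+1)$ from each $A(S')$.

These updates preserve the formula for $A(S')$, so the algorithm returns an optimal policy.

### Complexity of the Algorithm

Step 0 takes $a+1$ look-ups, and part i takes $k+1$. In part iii at most $a-1$ tests succeed and at most $k$ fail. These counts add up to at most $2n+1$.

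There are $\nu=\lceil k/B\rceil$ sweeps. The sweep for block $i$, $i=0,\dots,\nu-1$, takes at most $a+iB$ look-ups. Since $(\nu-1)B<k$, the sweeps take at most $\nu(a+k/2)$ look-ups. For every demand distribution, the total is thus at most

$$(n-k/2)\Big\lceil\frac k{w-3}\Big\rceil+2n+1.\tag{7}$$

We can now state the main result.

**Theorem 1.** *Let the demand distribution be $n$-regular, for example Poisson with a rational mean. Let $1\le k\le n-2$, $w\ge4$ and $r=\min\{k,\lfloor n/2\rfloor\}$.*

*a. We have*

$$(n-r-1)\Big\lceil\frac rw\Big\rceil<T(n,k,w)\le(n-k/2)\Big\lceil\frac k{w-3}\Big\rceil+2n+1.$$

*The lower bound also holds for deciding whether the given policy $(0,n)$ is optimal, and for the expected count of a randomized program that never errs.*

*b. The ratio of $T(n,k,w)$ to the $n$ look-ups of a single evaluation satisfies*

$$\frac18\Big\lceil\frac kw\Big\rceil<\frac{T(n,k,w)}n\le7\Big\lceil\frac kw\Big\rceil.$$

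*If $w\to\infty$ and $k/w\to\infty$, the bounds in part a differ by a factor of at most $2+o(1)$. If in addition $k/n\to0$, then $T(n,k,w)\sim nk/w$.*

*c. Suppose that a randomized $w$-register program finds an optimal policy with probability at least $2/3$ for each $G\in\mathcal G(n,k)$, and tests only polynomials of degree at most $\delta$ in the values of $G$. Then its worst-case expected number of look-ups is at least $(n-r-1)r/(3\delta w)$.*

*d. If $p_0<\dots<p_{n-1}$, as for Poisson demands with mean at least $n$, all these statements hold with $G$ restricted to convex functions.*

**Proof.** a. The upper bound is (7). For the lower bound, use the functions $G_x$, $x\in U$, of Lemma 2, and put

$$u_S(x)=c(0,S)-c(0,n),\qquad a\le S<n.$$

These affine functions vanish at $x^0$. The gradient of $c(0,S)$ is row $S$ of $H_k$ divided by $M(S)$. The rows of $H_k$ are independent, so the gradients of the $u_S$ are independent as well.

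Let $U'$ be the open subset of $U$ on which $u_S>0$ for $a\le S<n-r$. By the independence of the gradients, $U'$ contains a common zero of the remaining $r$ functions. By Lemma 2b, on $U'$ the policy $(0,n)$ is the unique optimum if these $r$ functions are all positive. It is not optimal if one of them is negative. A program that finds an optimal policy therefore solves the sign problem on $U'$, once we read the output $(0,n)$ as acceptance. So does a program that decides whether $(0,n)$ is optimal.

A nonzero vector in the span of these $r$ gradients is a nontrivial combination of the rows of $H_r$. By regularity it has at most $r$ zero entries, and hence at least $n-r$ nonzero entries. A look-up returns one coordinate of $x$ or a constant. Thus (6) holds with $d=n-r-1$, and Corollary 1a gives the bound.

b. The inequalities follow from $n-r-1\ge n/4$, $r\ge k/2$ and $w-3\ge w/4$. In the stated limit, the bounds in part a are asymptotic to $r(n-r)/w$ and $k(n-k/2)/w$. If $k\le n/2$, their ratio is $(n-k/2)/(n-k)$. This is at most $3/2$, and it tends to one when $k/n\to0$. If $k>n/2$, the first is asymptotic to $n^2/(4w)$ and the second is at most $n^2/(2w)$.

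c. Apply Corollary 1b to the same sign problem.

d. The functions $G_x$ are convex by Lemma 2c. ∎

The inputs that force the bound in part a contain an open set on which the optimal policy is unique. They therefore include rational data, and no exact tie is needed. With the demand distribution fixed, the tests of the Zheng–Federgruen search have degree one, so part c covers randomized methods that use tests of the same kind.

The theorem also bounds elementary operations. An operation involves at most two table entries, so an algorithm that operates directly on the table can be simulated with two extra registers and at most two look-ups per operation.

This bound is nearly attained for moderate storage. Process each sweep in pieces of $B$ values. Each piece is a $B\times B$ Toeplitz product, which the fast Fourier transform computes with $O(B\log 2B)$ operations and $O(B)$ registers. The rest of the algorithm takes $O(nB)$ operations. For $B\le\sqrt k$ the total is $O((nk/B)\log2B)$, which is within a logarithmic factor of the lower bound.

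## 4. NUMERICAL EXAMPLES

We first illustrate Lemma 2. Take $n=4$, $k=2$, $K=30$ and $p_j=(j+1)/15$ for $j=0,\dots,4$. Then

$$(W(1),\dots,W(4))=(14,26,21,14),\qquad(G(0),\dots,G(5))=(120,46,34,39,46,120).$$

The function $G$ is convex, and $(m(0),\dots,m(3))=\frac{15}{14}\left(1,\frac17,\frac{23}{98},\frac{120}{343}\right)$. Equation (1) gives $c(0,1)=74$ and $c(0,2)=c(0,3)=c(0,4)=60$. A small change in the four middle values of $G$ can make any one of the three tied policies the unique optimum.

Table I evaluates the bounds of Theorem 1a. Its first row has the dimensions of Zheng and Federgruen's test problem with mean demand 65. The entries are worst cases over $\mathcal G(n,k)$, not counts for that particular problem.

**Table I.** Look-ups for Evaluation and for Optimization With Regular Demands

| $n$ | $k$ | $w$ | One evaluation | Necessary for optimization | Sufficient for optimization |
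|---:|---:|---:|---:|---:|---:|
| 87 | 68 | 4 | 87 | 474 | 3,779 |
| 1,000 | 500 | 4 | 1,000 | 62,376 | 377,001 |
| 1,000 | 500 | 53 | 1,000 | 4,991 | 9,501 |
| 100,000 | 10,000 | 103 | 100,000 | 8,819,903 | 9,700,001 |

## 5. LINEAR COSTS; THE DISCOUNTED COST CRITERION

So far the input has been the function $G$. In the most common model, the lead time is zero and

$$G(y)=E[h(y-D)^++b(D-y)^+]\tag{8}$$

for given rates $h,b>0$, so that the input is the demand distribution itself. A lower bound of the same order holds there, even if a look-up may return any one of $G(y)$, $p_y$ and $\Pr\{D\le y\}$.

**Theorem 2.** *Let $K>0$, $k\ge4$ and $n=2k$. There are rates $h,b>0$ and a family of demand distributions on $\{0,\dots,2n+2\}$ with the following properties under (8).*

*a. All members have the same $m(0),\dots,m(n)$ and satisfy $\bar S^*-s_0=n$. One two-register program evaluates any given policy with $S-s\le n$, throughout the family, with at most $n$ look-ups.*

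*b. A $w$-register program that finds an optimal policy for every member makes more than $\lfloor(k-1)/3\rfloor\lceil k/w\rceil$ look-ups on some member.*

**Proof.** Let $p_0,\dots,p_n$ be the Poisson probabilities with mean $n$, and let $\theta<1$ be their sum. Take $U$ from Lemma 2, so that $G_x$ is convex for $x\in U$. Put

$$h=4K,\qquad h+b=\frac{8K}{1-\theta},\qquad N=n+1.$$

For $x\in U$, complete the distribution by

$$p_{N+y}=\frac{G_x(y+1)-2G_x(y)+G_x(y-1)}{h+b},\qquad 0\le y\le n+1.$$

These numbers are nonnegative. The numerators telescope to $8K$, so the numbers add up to $1-\theta$. Summation by parts shows that $\sum_y y\,p_{N+y}$ depends only on $G_x(0)$, $G_x(n+1)$ and $G_x(n+2)$. Hence $ED$ does not depend on $x$.

The function (8) satisfies

$$G(y+1)-G(y)=(h+b)\Pr\{D\le y\}-b.\tag{9}$$

Thus $G(N+y)$ and $G_x(y)$ have the same second differences at every $y\ge0$, and both have slope $4K$ for large $y$. It follows that

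$$G(N+y)=G_x(y)+\gamma,\qquad y\ge-1.$$

The constant $\gamma$ does not depend on $x$, because $G(y)=h(y-ED)$ for large $y$. For $y<N$, the value $G(y)=b(ED-y)+(h+b)E(y-D)^+$ does not depend on $x$ either. By convexity, it is at least $G(N)=4K+\gamma$.

Lemma 2b therefore applies after translating positions by $N$ and costs by $\gamma$. As in Lemma 2c, $s_0=N$ and $\bar S^*=N+n$. The values $m(0),\dots,m(n)$ are those of the Poisson distribution, and part a follows from (1).

For part b, we obtain the sign problem of Theorem 1 with $r=k$. By (9), every look-up is an affine function of at most three coordinates of $x$. By Lemma 1, every nonzero vector of $L$ has at least $k$ nonzero entries. So (6) holds with $d=\lfloor(k-1)/3\rfloor$, and Corollary 1a applies. ∎

With a discount factor $\beta<1$, the function to be minimized is again (1), with $p_j$ replaced by $\beta p_j$ in (2) (Veinott and Wagner 1965). The proof of Lemma 2 uses only $\sum_jp_j\le1$. The proof of Lemma 1 applies with $q=\beta e^{-\mu}$, which is transcendental for positive algebraic $\beta$ and $\mu$. The lower bounds of Theorem 1 thus hold for minimizing this function when the Poisson mean and the discount factor are rational.

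## APPENDIX

### Comparison With Existing Lower Bounds

Rabin (1972) showed that a deterministic proof of the simultaneous positivity of $r$ independent linear forms needs $r$ tests, even if nonlinear tests are allowed. We borrow the treatment by leading exponents and parity, in Lemma 3a and Corollary 1a, from Grigoriev (2008, Section 3), who builds on Grigoriev, Karpinski and Smolensky (1997). The reversal of one sign at a time in Corollary 1b also appears in Grigoriev (2008, Section 4). Those results bound the number of tests or of messages. Applied here, they give a bound that is only linear in $k$.

The division of a computation into stretches, and the role of matrices with nonvanishing minors, come from the tradeoffs of Grigoriev (1976), Tompa (1980) and Abrahamson (1991). The use of derivatives to measure the information carried by real numbers goes back to Abelson (1980). These tradeoffs do not apply directly to our problem, because an optimization algorithm need not output, or even compute, the costs of the policies it rejects.

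Lemma 4 joins the two lines of argument. The gradient of a single nonlinear test may vanish where the policies tie. Nevertheless, along a suitable curve the gradients of tests with independent leading exponents span a space that approaches a subspace of $L$. Such tests can then take the place of outputs. Lemmas 1 and 2 show that the required configuration occurs in the inventory model itself.

The real-number model is essential to the proof. The difficult inputs may have very small cost differences. For data of a fixed precision, the free control of our model could memorize the whole table. For $w\ge k$ the bound is linear, as the algorithm of Section 3 shows it must be when only look-ups are counted.

Two questions remain open within the model. The first is the exact constant when $k$ is comparable to $n$. The second is whether the degree restriction in Theorem 1c can be removed. Counting tests will not suffice for the latter, since randomized tests of long products can check many signs at once (Grigoriev 2008, Proposition 3.6).
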